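# Matching Gaussian streams by their dependencies: $d^{4+o(1)}$ records and one graph isomorphism computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two streams deliver independent records whose distributions agree up to an unknown reordering of their $d$ attributes. We want to match the attributes so that their pairwise dependencies are preserved. For centered Gaussian records with covariance of operator norm at most 1, about $d^{3/2}/\varepsilon^2$ records are known to suffice for Frobenius error $\varepsilon\le1$, but the known estimators optimize over all permutations. We give an algorithm that handles every such covariance with $d^{4+o(1)}/\varepsilon^2$ records. It runs in polynomial time apart from one graph isomorphism computation, and hence in quasi-polynomial time. Its core is a rounding of noisy matrices that commutes with permutations and removes the sampling noise exactly, while moving each entry by only $d^{1+o(1)}$ times the noise level. The method extends to bounded dependency metrics on arbitrary streams, at the price of a variance factor. If learning with errors is hard for quasi-polynomial time, no quasi-polynomial algorithm improves the exponent 4.

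## 1. Introduction

When two databases are merged and their column names are uninformative, the correspondence between their attributes has to be inferred from the records. For streams, this inference can use only a sample. Jaroszewicz, Ivantysynova and Scheffer [13] asked how large the sample must be if the result is to carry a guarantee. They answered the question for metrics that compare one attribute with another.

Their experiments also show where such metrics stop working. In their intrusion and weather data, many attributes have nearly the same distribution of values, so the most similar attribute is often the wrong one. What can still separate these attributes is how they depend on the others [14]. This raises the next question: *how many records does an efficient algorithm need to find a matching that provably preserves dependencies?*

Without the word "efficient", the Gaussian case is understood. Han, Rigollet and Stepaniants [11] showed that $\Theta(d^{3/2}\sqrt{\log d}/\varepsilon^2)$ records per stream are necessary and sufficient to align covariance matrices of operator norm at most 1 to expected Frobenius error $\varepsilon<1$. Their estimators solve quadratic assignment problems, and they left efficient estimation open.

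With unlimited data, the problem is an instance of graph isomorphism, which is solvable in quasi-polynomial time [2]. Isomorphism algorithms need exact input, however, and a single wrongly rounded entry can destroy every isomorphism. Rounding the entries at gaps between their values avoids this, at the cost of about $d^6/\varepsilon^2$ records (Section 4).

Our main result is an algorithm that needs $d^{4+o(1)}/\varepsilon^2$ records in the model of [11], for every covariance of operator norm at most 1 and every $\varepsilon\le1$. Its guarantee holds for each pair of attributes separately: $d^{2+o(1)}/\eta^2$ records suffice to preserve every covariance up to $\eta\le1$. The algorithm uses only a concentration property of the estimates, so it also applies to bounded dependency metrics on non-Gaussian data. We complement it with a reduction from learning with errors (LWE). If LWE is hard for quasi-polynomial time, then 4 is the optimal exponent for quasi-polynomial algorithms in the Gaussian model.

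Section 2 discusses earlier work, and Section 3 defines the problem. Section 4 presents the algorithm, and Section 5 derives its sample size for two families of metrics. Section 6 shows optimality, and Section 7 concludes. The proofs are in the appendices.

## 2. Related work

Kang and Naughton [14] proposed matching opaque schemas through their dependency graphs. The sampling guarantees of [13] concern single attributes. That paper compares distributions with unknown value labels by sorting them, and sorting is also the first step of our construction. The closest result to ours is the minimax theorem of [11]. We know of no published sample bound for a quasi-polynomial algorithm that covers all covariances in that model. Work on graph alignment, such as [9], studies computational thresholds for random instances.

Approximate isomorphism of worst-case graphs can be solved up to an additive error of $\varepsilon d^2$ in the edit distance [1,8], which is far coarser than we need. Several related matrix distances are NP-hard to compute [5].

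Noise-resistant rounding is a basic tool for replicable algorithms [12]. Consider $D$ coordinates, each with noise $\tau$. Rounding them separately is stable at a displacement of about $D\tau$. The spherical cubes of Kindler, O'Donnell, Rao and Wigderson [15] reduce this to about $\sqrt D\,\tau$, but they require labelled coordinates. Braverman and Minzer [4] showed that tilings symmetric under all coordinate permutations lose almost all of this gain. We have $D=d^2$ entries whose row and column labels are unknown. We recover the displacement $D^{1/2+o(1)}\tau$ with a rounding that is fitted to the data.

We use isotonic regression [3], and a multiscale averaging in the spirit of the Lipschitz extension method of Lee and Naor [16]. The lower bound uses the gadgets of Cai, Fürer and Immerman [7], which O'Donnell, Wright, Wu and Zhou [17] combined with noisy parity equations to show hardness of robust isomorphism. LWE is due to Regev [18]; see [6] for an earlier use of lattices in Gaussian estimation.

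## 3. Approximately dependency-preserving schema matching

We write $\|\cdot\|$ for the Euclidean norm of a vector or matrix, $\|\cdot\|_\infty$ for its largest absolute entry, and $x^\uparrow$ for the vector $x$ sorted increasingly. For a permutation $\pi$, let $A^\pi_{ij}=A_{\pi(i)\pi(j)}$. Throughout, $d\ge16$, and $C$ denotes absolute constants. We describe computations over the reals; polynomially many bits of precision suffice.

The *source* stream consists of independent records $x=(x_1,\dots,x_d)$ from an unknown distribution. The *target* stream consists of further independent records from that distribution, reordered as $(x_{\pi^*(1)},\dots,x_{\pi^*(d)})$ by an unknown permutation $\pi^*$. A *dependency metric* is a function $f$ of two values. It defines the matrix $A_{ij}=\mathbb E f(x_i,x_j)$ for the source and $A^{\pi^*}$ for the target.

**Definition 1. Accurate Matching.** *A permutation $\pi$ is $\varepsilon$-accurate if $\|A^\pi-A^{\pi^*}\|\le\varepsilon$. It is uniformly $\eta$-accurate if $\|A^\pi-A^{\pi^*}\|_\infty\le\eta$.*

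The first notion is the loss of [11]. Uniform $(\varepsilon/d)$-accuracy implies $\varepsilon$-accuracy.

The algorithm reads the streams in batches and turns each source batch into an estimate $X$ of $A$. The same procedure, applied to a target batch, must give a matrix distributed as $X^{\pi^*}$. We need confidence bounds for Lipschitz functions of $X$ as well as for its entries.

**Definition 2. Resolution.** *A random $d\times d$ matrix $X$ estimates $A$ with resolution $(\tau,\beta)$ if*

1. *$\Pr[|X_{ij}-A_{ij}|>\tau]\le\beta$ for all $i,j$, and*
2. *$\Pr[|F(X)-F(X')|>\tau]\le\beta$ for every 1-Lipschitz $F:\mathbb R^{d\times d}\to\mathbb R$, where $X'$ is an independent copy of $X$.*

## 4. Schema matching algorithms

Our aim is a map $\Phi$ on matrices with three properties. It is *equivariant*, meaning $\Phi(X^\pi)=\Phi(X)^\pi$. It moves each entry only slightly. And it sends independent estimates to exactly the same matrix. The rounded source and target are then isomorphic, and every isomorphism between them is an accurate matching.

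Given a finite family of intervals with union $I$, we call
$$\chi(y)=\int_0^y\mathbf 1[t\notin I]\,dt$$
its *contraction*. This function is 1-Lipschitz and constant on each interval. It moves no point by more than the total length of the intervals.

A baseline algorithm contracts the intervals of radius $\tau$ around the entries of one source estimate, and applies $\chi$ entrywise. Its displacement is at most $2d^2\tau$. With $\tau\approx N^{-1/2}$ for $N$ records, this gives $\varepsilon$-accuracy at $N\approx d^6/\varepsilon^2$.

To do better, we reduce the noise before contracting. A row has noise in $d$ directions. But it is a noisy version of one of only $d$ true rows, so it can be replaced by a nearby vector that has little total sensitivity to that noise. Table 1 does this without using row or column labels.

The table uses two operations. First, $\operatorname{ex}_c(x)$ is the Euclidean distance from $x$ to the cube $[-c,c]^d$. Second, $\operatorname{Iso}$ is the Euclidean projection onto the nondecreasing vectors. We fix
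$$r=1+\ln(10d),\quad H=\lceil\log_2d\rceil,\quad b=4H+2r\ln d+r+3,\quad K=2730\,Hr\ln d .$$

**Table 1. Row denoising**

> **Input:** Matrices $U,V$ with rows $u_a,v_a$, and a scale $\lambda\ge\|U-V\|_\infty$. The steps are stated for $\lambda=1$. In general, divide $U,V,x$ by $\lambda$ and multiply the resulting $F_a,\rho,D$ by $\lambda$.
>
> 1. **Probe.** Let $F_a(x)=\operatorname{ex}_1(x^\uparrow-u_a^\uparrow)$ and $\rho(x,x')=\max_a|F_a(x)-F_a(x')|$. Write $\rho_{ia}=\rho(v_i,v_a)$.
> 2. **Smooth.** Join $i$ and $a$ if $\rho_{ia}\le r$. In each connected component, pick an index $i_0$ and set $z_i^0=v_{i_0}^\uparrow$ for all its members. For $h=0,\dots,H-1$, let
> $$z_i^{h+1}=\sum_a w^h_{ia}\,P_a^h(z_i^h).$$
> Here $a$ ranges over the component of $i$. The weights sum to 1 and are proportional to $e^{-\rho_{ia}/R_h}$, where $R_h=2^{H-h}r$. The map $P_a^h$ projects onto the cube of radius $4h+4$ around $v_a^\uparrow$.
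> 3. **Pool.** Let $y_a=\operatorname{Iso}\big(z_a^H-(2b+2)(1,2,\dots,d)\big)$.
> 4. **Blend.** Let $g_a(x)=\max\{e^{-\rho(x,v_a)}-1/(10d),\,0\}$. If all $g_a(x)$ vanish, put $D(x)=x$. Otherwise let $w_a(x)=g_a(x)/\sum_{a'}g_{a'}(x)$ and
> $$D(x)_j=\sum_aw_a(x)\,y_{a,l},$$
> where $l$ is the rank of coordinate $j$ in $x$, with ties broken arbitrarily.
> 5. **Bound.** Let $J_i=\{a:\rho_{ia}\le r\}$ and $Z_i=\sum_{a\in J_i}e^{-\rho_{ia}}$. With $l_{ij}$ the rank of $j$ in $v_i$, let
> $$s_{ij}=\frac{130}{Z_i}\sum_{a\in J_i}e^{-\rho_{ia}}\,|y_{a,l_{ij}}-y_{i,l_{ij}}|.$$
>
> **Return** the map $D$ and the sensitivities $s_{ij}$.

Step 2 gives rows with similar probe values nearly equal representatives. Step 3 gives nearly tied coordinates exactly equal values, so that noise in the ranks has no effect.

**Lemma 1.** *The map $D$ commutes with permutations of the coordinates, and $\sum_js_{ij}^2\le K^2$ for every $i$. Let*
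$$\mathcal N_i=\{x:\ \|x-v_i\|_\infty\le\lambda,\ \rho(x,v_i)\le\lambda\}.$$
*For all $x,x'\in\mathcal N_i$ and all $j$,*
$$\|D(x)-x\|_\infty\le Kd\lambda,\qquad |D(x)_j-D(x')_j|\le s_{ij}\,\rho(x,x')\le s_{ij}\|x-x'\|.$$

By the lemma, few entries have a large sensitivity, and we can afford to contract their ranges. Each remaining entry depends weakly on its own row and not at all on the other rows. Hence each *column* of the result depends weakly on the whole matrix. When we next denoise the columns, the ranges to be contracted are shorter, so we can contract more of them. Table 2 repeats this exchange. Let
$$T=2\big\lceil\sqrt{\ln d/\ln\ln d}\,\big\rceil,\qquad \Lambda=d^{1/T},\qquad \kappa=4T\Lambda K^{T+1}=e^{O(\sqrt{\ln d\,\ln\ln d})}.$$

**Table 2. Round-and-Match**

> **Input:** Independent source estimates $U_0,V_0,\dots,U_{T-1},V_{T-1},V_T$ and one target estimate $Y$, all divided by $\tau$.
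>
> 1. **Let** $\Phi_0$ be the identity.
> 2. **For** $t=0,\dots,T-1$, with $\lambda_t=\Lambda^{-t}$ and $\theta_t=\Lambda^{-t-1}K^{-t}$:
>    - Abort if $\|\Phi_t(U_t)-\Phi_t(V_t)\|_\infty>\lambda_t$.
>    - Run Table 1 on $\Phi_t(U_t)$, $\Phi_t(V_t)$ and $\lambda_t$ to obtain $D$ and $s_{ij}$.
>    - Let $\chi$ contract the intervals with center $D(v_i)_j$ and radius $s_{ij}\lambda_t$, over all $(i,j)$ with $s_{ij}>\theta_t$.
>    - Define $\Phi_{t+1}(X)$ by applying $D$ to each row of $\Phi_t(X)$, applying $\chi$ to each entry, and transposing.
> 3. **Let** $\chi$ contract the intervals of radius $1/d$ around the entries of $\Phi_T(V_T)$. Let $\Phi$ be $\Phi_T$ followed by $\chi$ on each entry, and let $M=\Phi(V_T)$.
> 4. **Return** a permutation $\pi$ with $M^\pi=\Phi(Y)$, if one exists.

Steps 1–3 and the evaluation of $\Phi$ take polynomial time. Step 4 asks for an isomorphism of edge-colored digraphs. This reduces to finding one graph isomorphism, which takes time $\exp((\log d)^{O(1)})$ by Babai's theorem [2]. Our main result is the following guarantee.

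**Theorem 1.** *Let $A$ be any real $d\times d$ matrix, and let the source estimates have resolution $(\tau,\delta/d^4)$. With probability at least $1-\delta$, Round-and-Match returns a uniformly $(2\kappa d\tau)$-accurate matching.*

Appendix A proves Lemma 1 and Theorem 1.

## 5. Attribute dependency metrics

We now verify Definition 2 for two families of metrics. Write $L=\ln(8/\beta)$ and let $n$ be the batch size.

### 5.1. Covariance

**Lemma 2.** *Let the records be $N(0,\Sigma)$ with $\|\Sigma\|_{\rm op}\le1$, and let $n\ge d+2L$. The average of $xx^\top$ over a batch estimates $\Sigma$ with resolution $(C\sqrt{L/n},\beta)$.*

### 5.2. Bounded metrics

Let $f$ take values in $[-1,1]$. For example, $f$ may indicate that two fields are equal, share a bigram, or are both missing. Let $\Psi(x)_{ij}=f(x_i,x_j)$. Suppose we know a number $v\in[1,d^2]$ such that
$$\operatorname{Var}\langle B,\Psi(x)\rangle\le v\|B\|^2\quad\text{for all matrices }B.\tag{1}$$
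The choice $v=d^2$ is valid for every distribution.

**Lemma 3.** *Assume (1) and $n\ge d^4L/v^2$. Let $X$ be the average of $\Psi(x)$ over a batch, with independent $N(0,v/n)$ noise added to each entry. Then $X$ estimates $A$ with resolution $(C\sqrt{vL/n},\beta)$.*

### 5.3. Sample size

**Theorem 2.** *Let $\varepsilon,\eta,\delta\in(0,1]$. Each guarantee below holds with probability at least $1-\delta$, and each factor $d^{o(1)}$ is $e^{O(\sqrt{\ln d\ln\ln d})}$.*

1. *For $N(0,\Sigma)$ records with $A=\Sigma$ and $\|\Sigma\|_{\rm op}\le1$, Round-and-Match finds a uniformly $\eta$-accurate matching from $d^{2+o(1)}\ln(2/\delta)/\eta^2$ records. In particular, it finds an $\varepsilon$-accurate matching from $d^{4+o(1)}\ln(2/\delta)/\varepsilon^2$ records.*
2. *For any record distribution and any metric with values in $[-1,1]$ that satisfies (1), it finds an $\varepsilon$-accurate matching from $v\,d^{4+o(1)}\ln(2/\delta)/\varepsilon^2$ records.*

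Appendix B proves Lemmas 2 and 3 and Theorem 2.

## 6. Limits of efficient matching

The isomorphism step cannot be avoided. Let $B,B'$ be adjacency matrices of isomorphic connected graphs on $n$ vertices, and let $k=16n^2+1$. We can sample from the Gaussian distributions with covariances $\frac12I+\frac1{4n}I_k\otimes B$ and $\frac12I+\frac1{4n}I_k\otimes B'$. A 1-accurate matching mismatches at most $16n^2$ entries, so the rows of some copy contain no mismatch. On that copy the matching is an isomorphism. A polynomial-time matcher would therefore solve graph isomorphism in randomized polynomial time.

To show that the sample size cannot be reduced either, we use the following assumption.

**Assumption 1. Hardness of LWE.** *Fix any integer $u\ge3$. Let $q$ be the product of the first $2u$ primes above $m$, and let $h=m^2$. Draw $s,a_1,\dots,a_h$ uniformly from $\mathbb Z_q^m$ and $e_1,\dots,e_h$ from $N(0,m^2/q^2)$, all independently. Let*
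$$b_l=\langle a_l,s\rangle/q+e_l \bmod 1.$$
*No randomized algorithm with running time $\exp((\log m)^{O(1)})$ recovers $s$ from the pairs $(a_l,b_l)$ with probability at least $1/2$ for all large $m$.*

Regev [18] gave a polynomial-time quantum reduction to LWE with noise deviation $\alpha/\sqrt{2\pi}$, provided $\alpha q>2\sqrt m$. The reduction approximates the length of the shortest vector in any $m$-dimensional lattice within a factor $\tilde O(m/\alpha)$. Assumption 1 thus holds unless quasi-polynomial quantum algorithms approximate that length within a polynomial factor.

**Theorem 3.** *Fix $\gamma\in(0,4)$, $c\in(0,1]$ and $c'\ge0$, and let $\varepsilon=cd^{-c'}$. Under Assumption 1, no randomized quasi-polynomial algorithm finds an $\varepsilon$-accurate covariance matching from $\lceil d^{4-\gamma}/\varepsilon^2\rceil$ Gaussian target records with probability at least $2/3$ on all instances of large dimension. This holds even if the source covariance is given exactly and has all its eigenvalues in $[1/4,3/4]$.*

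The proof is in Appendix C. Under the assumption, no polynomial-time estimator attains the minimax rate of [11].

## 7. Conclusion

Under Assumption 1, quasi-polynomial covariance matching needs $d^{4\pm o(1)}/\varepsilon^2$ records in the worst case, for constant or inverse-polynomial $\varepsilon\le1$. The upper bound is unconditional. It holds because a noisy matrix can be rounded stably, without its row and column labels, at a displacement of $d^{1+o(1)}$ times the noise level.

The result is asymptotic. The factor $\kappa$ is large, and we make no claim about practical performance. We leave open whether $\kappa$ can be made polylogarithmic. We also assume that the streams have the same distribution up to reordering, so schemas that overlap only in part are not covered.

## Appendix A. Proof of Theorem 1

### Elementary facts

Sorting does not increase distances in $\|\cdot\|$ or $\|\cdot\|_\infty$. The function $\operatorname{ex}_c$ is convex and 1-Lipschitz, and
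$$\operatorname{ex}_{c+c'}(x+x')\le\operatorname{ex}_c(x)+\operatorname{ex}_{c'}(x'),\qquad\|x\|_\infty\le c+\operatorname{ex}_c(x).\tag{2}$$

The map $\operatorname{Iso}$ is nonexpansive in $\|\cdot\|$ because it projects onto a convex set. It is nonexpansive in $\|\cdot\|_\infty$ by the formula $\operatorname{Iso}(p)_l=\max_{i\le l}\min_{j\ge l}\operatorname{mean}(p_i,\dots,p_j)$ [3]. Moreover,
$$p_{l+1}\le p_l\quad\Longrightarrow\quad\operatorname{Iso}(p)_{l+1}=\operatorname{Iso}(p)_l.\tag{3}$$
To see this, let $y=\operatorname{Iso}(p)$ and suppose $y_l<y_{l+1}$. Slightly raising $y_l$ or lowering $y_{l+1}$ keeps $y$ nondecreasing. Optimality therefore forces $p_l\le y_l<y_{l+1}\le p_{l+1}$.

### Proof of Lemma 1

By scaling, let $\lambda=1$. Each probe $F_a$ is 1-Lipschitz, so $\rho$ is a pseudometric with $\rho(x,x')\le\|x-x'\|$. Since $\|u_a-v_a\|_\infty\le1$, we have $F_a(v_a)=0$. Hence $F_a(x)\le\rho(x,v_a)$, and (2) gives
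$$\operatorname{ex}_2(x^\uparrow-v_a^\uparrow)\le\rho(x,v_a)\quad\text{for all }x.\tag{4}$$

*The representatives approximate the rows.* The weights $w^h_{ia}$ have entropy at most $\ln d$, and their normalizing sum is at least 1 because $\rho_{ii}=0$. Therefore
$$\sum_aw^h_{ia}\,\rho_{ia}\le R_h\ln d.\tag{5}$$
We claim that, for $0\le h\le H$,
$$\operatorname{ex}_{4h+2}(z_i^h-v_i^\uparrow)\le2R_h\ln d.\tag{6}$$
For $h=0$ this follows from (4), since a component has diameter at most $dr\le R_0$. For any vector $z$, (2) and (4) give
$$\operatorname{ex}_{4h+6}(P_a^h(z)-v_i^\uparrow)\le\rho_{ia}.$$
Convexity and (5) now yield (6) for $h+1$, because $R_h=2R_{h+1}$. At $h=H$ we obtain
$$\|z_i^H-v_i^\uparrow\|_\infty\le4H+2+2r\ln d.\tag{7}$$

*Neighbors have close representatives.* By (2), (4) and (6),
$$\|P_a^h(z_i^h)-z_i^h\|=\operatorname{ex}_{4h+4}(z_i^h-v_a^\uparrow)\le2R_h\ln d+\rho_{ia}.$$
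By (5), the average of this quantity under the weights $w^h_{ia}$ is at most $3R_h\ln d$.

Let $\rho_{ii'}\le r$. The ratio $w^h_{i'a}/w^h_{ia}$ lies between $e^{-2r/R_h}$ and $e^{2r/R_h}$. Since $r\le R_h$, it follows that $|w^h_{i'a}-w^h_{ia}|\le7(r/R_h)w^h_{ia}$. Now write
$$z_i^{h+1}-z_{i'}^{h+1}=\sum_aw^h_{i'a}\big(P_a^h(z_i^h)-P_a^h(z_{i'}^h)\big)+\sum_a(w^h_{ia}-w^h_{i'a})\big(P_a^h(z_i^h)-z_i^h\big).$$
Projections are nonexpansive, so the first sum has norm at most $\|z_i^h-z_{i'}^h\|$. The second has norm at most $21r\ln d$. Since $z_i^0=z_{i'}^0$,
$$\|y_i-y_{i'}\|\le\|z_i^H-z_{i'}^H\|\le21Hr\ln d\qquad(i'\in J_i).$$
The triangle inequality in Step 5 now gives $(\sum_js_{ij}^2)^{1/2}\le130\cdot21Hr\ln d=K$.

*Displacement and ties.* Call $a$ *active at $x$* if $g_a(x)>0$. In that case $\rho(x,v_a)<r-1$. By (2), (4) and (7), we then have $\|x^\uparrow-z_a^H\|_\infty\le b$. This has two consequences.

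First, $\operatorname{Iso}$ fixes $x^\uparrow$, so
$$\|y_a-x^\uparrow\|_\infty\le b+(2b+2)d\le Kd.$$
Averaging over the active indices proves $\|D(x)-x\|_\infty\le Kd$.

Second, if $x^\uparrow_{l+1}-x^\uparrow_l\le2$, then $z^H_{a,l+1}-z^H_{a,l}\le2b+2$, and (3) applies in Step 3. Applying this to consecutive ranks gives
$$y_{a,l}=y_{a,l'}\quad\text{whenever $a$ is active at $x$ and }|x_l^\uparrow-x_{l'}^\uparrow|\le2.\tag{8}$$
In particular, the breaking of ties does not affect $D(x)$. The weights depend only on $x^\uparrow$, so $D$ commutes with permutations.

*Sensitivity.* Let $x\in\mathcal N_i$. The index $i$ is active at $x$, and all active indices lie in $J_i$. Both $x_j$ and $x^\uparrow_{l_{ij}}$ are within 1 of the $j$-th coordinate of $v_i$. By (8), we may therefore use the ranks of $v_i$ in place of those of $x$:
$$D(x)_j=\sum_{a\in J_i}w_a(x)\,y_{a,l_{ij}}.\tag{9}$$
Let $G(x)=\sum_ag_a(x)$. We have $|\rho(x,v_a)-\rho_{ia}|\le1$ on $\mathcal N_i$, and $Z_i\ge1$. Hence, for $x,x'\in\mathcal N_i$,
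$$G(x)\ge\frac{Z_i}e-\frac1{10}\ge\frac{Z_i}4,\qquad g_a(x)\le e^{1-\rho_{ia}},\qquad|g_a(x)-g_a(x')|\le e^{1-\rho_{ia}}\rho(x,x').$$
Summing the last inequality over $J_i$ gives $|G(x)-G(x')|\le eZ_i\rho(x,x')$. Consequently,
$$|w_a(x)-w_a(x')|\le(4e+16e^2)\frac{e^{-\rho_{ia}}}{Z_i}\rho(x,x')\le130\,\frac{e^{-\rho_{ia}}}{Z_i}\rho(x,x').$$
Both sets of weights sum to 1, so (9) yields
$$|D(x)_j-D(x')_j|=\Big|\sum_{a\in J_i}\big(w_a(x)-w_a(x')\big)\big(y_{a,l_{ij}}-y_{i,l_{ij}}\big)\Big|\le s_{ij}\,\rho(x,x').\qquad\square$$

### The noise decreases at every stage

We work in units where $\tau=1$. Let $\mathcal G_0=\mathbb R^{d\times d}$. Let $\mathcal G_{t+1}$ consist of those $X\in\mathcal G_t$ such that, for every $i$, row $i$ of $\Phi_t(X)$ lies in the set $\mathcal N_i$ of stage $t$.

Suppose the algorithm has not aborted before stage $t$. We claim that $\Phi_t$ is equivariant and that, for all $X,X'\in\mathcal G_t$:

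- **(a)** $\|\Phi_t(X)-\Phi_t(X')\|\le K^t\|X-X'\|$.
- **(b)** Every row of $\Phi_t(X)-\Phi_t(X')$ has norm at most $\Lambda^{-t}\|X-X'\|$.
- **(c)** $\Phi_t(X)$ differs entrywise by at most $3td\Lambda K^{T+1}$ from $X$ if $t$ is even, and from $X^\top$ if $t$ is odd.

This is clear for $t=0$. Equivariance passes from $t$ to $t+1$ because the same map $D$ is applied to every row, and $D$ commutes with permutations.

Let $X,X'\in\mathcal G_{t+1}$. Let $x_i,x_i'$ be the rows of $\Phi_t(X),\Phi_t(X')$, and put
$$\Delta_{ij}=\chi(D(x_i)_j)-\chi(D(x_i')_j).$$
Lemma 1 gives $|\Delta_{ij}|\le s_{ij}\|x_i-x_i'\|$. Summing the squares over $i$ and $j$ proves (a) for $t+1$.

Suppose $s_{ij}>\theta_t$. Since $x_i,x_i',v_i\in\mathcal N_i$, Lemma 1 places both $D(x_i)_j$ and $D(x_i')_j$ within $s_{ij}\lambda_t$ of $D(v_i)_j$. They lie in one contracted interval, so $\Delta_{ij}=0$. Hence, for each $j$,
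$$\sum_i\Delta_{ij}^2\le\theta_t^2\sum_i\|x_i-x_i'\|^2\le\theta_t^2K^{2t}\|X-X'\|^2=\Lambda^{-2(t+1)}\|X-X'\|^2.$$
After transposition, this is (b) for $t+1$.

The contracted intervals have total length at most
$$2\lambda_t\sum_{s_{ij}>\theta_t}s_{ij}\le\frac{2\lambda_t}{\theta_t}\sum_{i,j}s_{ij}^2\le2d\Lambda K^{t+2}.$$
Adding the displacement $Kd\lambda_t$ of $D$ gives at most $3d\Lambda K^{T+1}$, which proves (c).

### Fresh estimates lie in the good sets

Write $Y=(X^*)^{\pi^*}$, where $X^*$ is distributed as a source estimate and is independent of the others. Order the estimates as $U_0,V_0,\dots,V_T,X^*$.

Fix a stage $t<T$ and condition on the estimates before $U_t$. They determine $\Phi_t$ and $\mathcal G_t$. By (b), each of the $d^2$ entries of $\Phi_t$ is $\lambda_t$-Lipschitz on $\mathcal G_t$. Extend each entry to all matrices with the same constant, using McShane's formula
$$\bar F(X)=\inf_{X'\in\mathcal G_t}\{F(X')+\lambda_t\|X-X'\|\}.$$
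If $\mathcal G_t$ is empty, use the zero function. We require that the value of each extension at $V_t$ be within $\lambda_t$ of its value at $U_t$ and at every estimate after $V_t$.

Next condition on $U_t$ as well. This determines the probes $F_a$ of stage $t$, which do not depend on $V_t$. By (b), the $d^2$ functions
$$X\mapsto F_a(\text{row $i$ of }\Phi_t(X))$$
are $\lambda_t$-Lipschitz on $\mathcal G_t$. Extend them in the same way. We require that their values at $V_t$ be within $\lambda_t$ of their values at every later estimate.

Finally, we require that the extended entries of $\Phi_T$ differ by at most $\Lambda^{-T}=1/d$ between $V_T$ and $X^*$, and that $\|X^*-A\|_\infty\le1$.

In each comparison, the function is independent of the two estimates at which it is evaluated. By Definition 2, each scalar requirement fails with probability at most $\delta/d^4$. There are at most $d^2(T(4T+1)+2)\le d^4$ requirements. So all of them hold with probability at least $1-\delta$.

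On this event, we show by induction that the algorithm reaches stage $t$ and that all estimates not used before that stage lie in $\mathcal G_t$. This is trivial for $t=0$. If it holds for $t$, the extensions agree with the original functions at those estimates. The requirements then say that stage $t$ does not abort, and that every later estimate lies in $\mathcal G_{t+1}$.

Thus $V_T,X^*\in\mathcal G_T$ and $\|\Phi_T(V_T)-\Phi_T(X^*)\|_\infty\le1/d$. The last contraction gives $\Phi(X^*)=M$ and moves entries by at most $2d$. Since $T$ is even, (c) implies
$$\|M-A\|_\infty\le3Td\Lambda K^{T+1}+2d+1\le\kappa d.$$
By equivariance, $\Phi(Y)=M^{\pi^*}$. Step 4 therefore returns some $\pi$ with $M^\pi=M^{\pi^*}$, and
$$\|A^\pi-A^{\pi^*}\|_\infty\le2\|A-M\|_\infty\le2\kappa d.\qquad\square$$

## Appendix B. Proof of the resolution bounds

We use Gaussian concentration [19]: an $\ell$-Lipschitz function of a standard Gaussian vector is within $C\ell\sqrt L$ of its mean, except with probability $\beta/8$.

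**Proof of Lemma 2.** Write $X=n^{-1}\Sigma^{1/2}ZZ^\top\Sigma^{1/2}$, where $Z$ is a standard Gaussian $d\times n$ matrix. The standard bound
$$\Pr[\|Z\|_{\rm op}>\sqrt n+\sqrt d+t]\le e^{-t^2/2}$$
shows that $\|Z\|_{\rm op}\le3\sqrt n$ except with probability $\beta/8$. For two matrices in this set,
$$\|ZZ^\top-Z'Z'^\top\|\le6\sqrt n\,\|Z-Z'\|.$$
So if $F$ is 1-Lipschitz, $F(X)$ agrees on this set with a $(6/\sqrt n)$-Lipschitz function defined for all $Z$. Gaussian concentration, applied to both copies, gives condition 2 of Definition 2. Condition 1 is Bernstein's inequality for the variables $x_ix_j$, whose subexponential norms are bounded by a constant. □

**Proof of Lemma 3.** Write $X=S+\sigma G$, where $S$ is the batch average, $G$ is a standard Gaussian matrix, and $\sigma=\sqrt{v/n}$. Condition 1 follows from Hoeffding's inequality and the Gaussian tail bound, since $v\ge1$.

For a 1-Lipschitz $F$, let $\tilde F(S)=\mathbb E_GF(S+\sigma G)$. Gaussian concentration gives $|F(X)-\tilde F(S)|\le C\sigma\sqrt L$, except with probability $\beta/8$. The function $\tilde F$ is 1-Lipschitz. Its gradient $\mathbb E[F(S+\sigma G)G]/\sigma$ is $(1/\sigma)$-Lipschitz.

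Consider the Doob martingale of $\tilde F(S)$ as the records are revealed. Given the earlier records, its next value is a function of $\xi=\Psi(x)-A$, where $\|\xi\|\le2d$. By Taylor's theorem, this function equals a constant, plus $\langle B,\xi\rangle/n$ with $\|B\|\le1$, plus a remainder of absolute value at most
$$\frac{2d^2}{\sigma n^2}\le\frac{2\sqrt v}n.$$
By (1), each increment has conditional variance at most $9v/n^2$, so the total is at most $V=9\sigma^2$. Each increment is also bounded by $R=2d/n\le2\sigma/\sqrt L$.

Freedman's inequality [10] bounds the probability of a deviation $t$ by $2\exp(-t^2/(2V+2Rt))$. Hence $\tilde F(S)$ is within $C\sigma\sqrt L$ of its mean, except with probability $\beta/8$. Applying both estimates to $X$ and $X'$ gives condition 2. □

**Proof of Theorem 2.** Apply Theorem 1 with $\beta=\delta/d^4$ and $\tau=\eta/(2\kappa d)$. Lemma 2 provides this resolution at batch size $n=\lceil C\kappa^2d^2L/\eta^2\rceil$. For $\eta=\varepsilon/d$, Lemma 3 provides it at $n=\lceil Cv\kappa^2d^4L/\varepsilon^2\rceil$. Both choices satisfy the lemmas' conditions on $n$. The algorithm reads $2T+2$ batches. □

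## Appendix C. Proof of Theorem 3

We use the notation of Assumption 1, with $u$ chosen so that $\gamma(u+8)>36$. Implied constants may depend on $u$. For large $m$, all prime factors of $q$ lie in $(m,2m)$. Write $q=q_1q_2$, where each factor is a product of $u$ of these primes.

### The instance

For $\varphi\in\mathbb R^h$ we build a symmetric matrix $B_\varphi$. Its indices are divided into *fibers*:

- For each prime $p\mid q$, there are *wires* $X_j^p$ and $Y_{lj}^p$, for $j\le m$ and $l\le h$. Each is a copy of $\mathbb Z_p$.
- For each $p$, $l$ and $j\ge2$, there is a *gate* $G^p_{lj}$, a copy of $\mathbb Z_p^2$.
- For each $l$, there are two *rings* $Q_l^1,Q_l^2$, copies of $\mathbb Z_{q_1},\mathbb Z_{q_2}$.
- Each wire and each ring has two auxiliary fibers, which hold copies $z'$ and $z''$ of its elements $z$.

Number the $O(m^3)$ fibers consecutively. The diagonal entry of an index is the number of its fiber. The other nonzero entries are of three kinds.

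- *Edges* have value 1. Each element $z$ of a wire or ring starts a path $z,z',z'',z+1$. Each $x\in X_1^p$ is joined to $a_{l1}x\in Y^p_{l1}$. Each $(y,x)\in G^p_{lj}$ is joined to $y\in Y^p_{l,j-1}$, to $x\in X^p_j$, and to $y+a_{lj}x\in Y^p_{lj}$.
- *Links* have value $q_\iota^{-1/2}$, for $\iota\in\{1,2\}$. They join $z\in Q_l^\iota$ to $(z\bmod p)\in Y^p_{lm}$, for each $p\mid q_\iota$.
- *Dials* join the two rings with the same $l$. For $z\in\mathbb Z_q$, the entry between $(z\bmod q_1)\in Q^1_l$ and $(z\bmod q_2)\in Q^2_l$ is $q^{-1/2}\cos2\pi(z/q-\varphi_l)$.

The matrix has order $O(m^{u+2})$. The edges form a graph of maximum degree $O(m^3)$. Links and dials form $O(m^2)$ blocks of Frobenius norm at most 1. Thus $\|B_\varphi\|_{\rm op}\le C_um^3$ for a constant $C_u$. Let $k=\lceil8C_um^3\rceil^2$ and
$$\Sigma_\varphi=\tfrac12I+\frac{2\varepsilon}{\sqrt k}\,I_k\otimes B_\varphi.$$
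This matrix has order $d=O(m^{u+8})$ and eigenvalues in $[1/4,3/4]$.

For $t\in\mathbb Z_q^m$, let $g_t$ act on each of the $k$ copies by translations. It shifts $X_j^p$ by $t_j$, shifts $Y_{lj}^p$ by $\sum_{i\le j}a_{li}t_i$, and shifts both rings $Q_l^\iota$ by $\langle a_l,t\rangle$. Gates move with their two input wires, and auxiliary fibers move with their wire or ring. This preserves the diagonal, the edges and the links. It replaces $\varphi_l$ by $\varphi_l-\langle a_l,t\rangle/q$. In particular,
$$\Sigma_b^{g_s}=\Sigma_e.$$

### Simulating the target

Suppose a matcher contradicts the theorem. Give it the source covariance $\Sigma_b$ and $N=\lceil d^{4-\gamma}/\varepsilon^2\rceil$ target records from $N(0,\Sigma_0)$. This input can be generated from the LWE instance in polynomial time.

Records from $N(0,\Sigma_e)$ would form a valid instance with $\pi^*=g_s$. Only the dials depend on $\varphi$, so
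$$\|\Sigma_e-\Sigma_0\|^2\le32\pi^2\varepsilon^2\|e\|^2.$$
For centered Gaussians with eigenvalues in $[1/4,3/4]$, the Kullback–Leibler divergence is at most a constant times the squared Frobenius distance of the covariances. Since $\mathbb E\|e\|^2=m^4/q^2$ and $q>m^{2u}$, the expected divergence between the two samples is
$$O(N\varepsilon^2m^4/q^2)=O(m^{36-\gamma(u+8)})=o(1).$$
By Pinsker's inequality, with probability at least $2/3-o(1)$ the matcher returns a permutation $\pi$ with $\|\Sigma_b^\pi-\Sigma_e\|\le\varepsilon$.

### Reading the secret

For such a permutation,
$$\|(I_k\otimes B_b)^\pi-I_k\otimes B_e\|^2\le k/4.$$
The rows of some copy therefore contribute at most $1/4$. Consider this copy.

Its diagonal entries force $\pi$ to send each index to a fiber with the same number. Off-diagonal entries other than edges are below $1/2$ in absolute value, so $\pi$ sends edges to edges. The auxiliary paths then force $\pi$ to map each wire and ring, by a translation, onto its counterpart in some copy.

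By the Chinese remainder theorem, the shifts of the wires $X_j^p$ define a vector $t\in\mathbb Z_q^m$. The remaining edges force the shift of $Y^p_{lm}$ to be $\langle a_l,t\rangle\bmod p$.

For $p\mid q_\iota$, the ring $Q_l^\iota$ must go to the same copy as $Y^p_{lm}$, with the same shift modulo $p$. Otherwise all $q_\iota$ links between them would be sent to zeros, at cost 1. The rings $Q_l^1$ and $Q_l^2$ must also go to the same copy, since losing their dial would cost at least $1/2$. Both rings are therefore shifted by $\langle a_l,t\rangle$, and the dials contribute at least
$$W(t)=\sum_{l=1}^h\Big(1-\cos\frac{2\pi\langle a_l,t-s\rangle}q\Big).$$

For fixed $t\ne s$, each $\langle a_l,t-s\rangle$ is uniform on a nontrivial subgroup of $\mathbb Z_q$. The terms of $W(t)$ are thus independent, lie in $[0,2]$, and have mean 1. By Hoeffding's inequality and a union bound, $W(t)\ge h/2$ for all $t\ne s$, except with probability $q^me^{-h/8}=o(1)$. Hence our copy has $t=s$.

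The reduction reads a candidate $t$ from each copy on which $\pi$ translates the wires. It outputs a candidate that satisfies
$$\sum_l\big(1-\cos2\pi(b_l-\langle a_l,t\rangle/q)\big)<h/4.$$
The left side differs from $W(t)$ by at most $2\pi\sum_l|e_l|$, which is $o(h)$ with probability $1-o(1)$. In that case only $s$ passes the test. We have recovered $s$ with probability at least $2/3-o(1)$ in time $\exp((\log m)^{O(1)})$, contradicting Assumption 1. □
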